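# A Short Proof of the Hardness of Finding Largest Frequent Tag Tree Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tag tree pattern is an edge labeled ordered tree with variables that stand for arbitrary trees. Miyahara et al. showed that it is NP-complete to decide whether a set of ordered trees has a frequent tag tree pattern with at least a given number of vertices. We give a short proof by a direct reduction from Vertex Cover. Every tree in the reduction is described by a list of integers, and matching becomes a comparison of lists. The proof shows that the problem remains NP-complete when the pattern must match all input trees, and these trees have height two and a single edge label.

## 1 Introduction

**Background:** An HTML or XML document can be viewed as a rooted ordered tree. Miyahara, Suzuki, Shoudai, Uchida, Takahashi and Ueda [5] introduced ordered tag tree patterns to describe structure shared by many such documents. A pattern is frequent if it matches at least a prescribed fraction of them. Since a very small pattern can match almost everything, one would like to find a frequent pattern that is as large as possible.

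**Data mining problems and main results:** The decision form of this task is **Frequent Tag Tree Pattern of Maximum Tree-size**. Its NP-completeness is the main hardness result of [5, Theorem 1]. The proof there reduces from 3-SAT. Each clause gives a tree with nine subtrees at the root, seven of which encode the assignments satisfying the clause. A further special tree is added, and truth values are read off at depth five. Correctness rests on two structural facts about frequent patterns that are stated without proof.

We prove the same theorem with trees of height two. Such a tree is a row of stars under a root, so it is determined by the list of their numbers of leaves. For a graph on $n$ vertices, we take the list $(n,\ldots,n)$ of length $n$. For each edge, we take a list of length $n+1$ in which two entries are lowered to $n-1$. A large common pattern must keep $n$ stars, and its incomplete stars form a vertex cover. The proof needs one elementary lemma on substitutions. The only outside result used is the NP-completeness of Vertex Cover [2].

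We also observe that the companion problem on the number of variables, exactly as defined in [5], is solvable in polynomial time. The generating algorithm of [5] and its maximality test are not treated here.

**Related works:** Maier [4] reduced Vertex Cover to Longest Common Subsequence using one reference string and one string per edge, and we follow this plan. Blin et al. [1] gave a short reduction from Independent Set for binary strings. As we recall it, their reduction uses blocks of $n$ equal symbols, so that a long common subsequence cannot afford to lose a block. Our stars with $n$ leaves serve the same purpose.

The closest construction on trees is due to Komoto, Kurita and Ono [3, Section 3.2]. They reduce hypergraph dualization to the enumeration of maximal common subtrees of ordered trees of height two. For an edge $\{i,j\}$ with $i<j$, their tree has $n+1$ branches, with smaller branches in positions $i$ and $j+1$. We use the same arrangement. Their stars have one leaf or none, so discarding a branch is cheap, and the largest common subtree need not encode an optimal solution.

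Thus neither the arrangement nor the use of large blocks is new. Our contribution is to combine them and to show that they suffice for patterns with variables. Hardness results for patterns with wildcard labels also appear in [6]. We know that paper only from its abstract and make no comparison with its proofs.

**Organization:** Section 2 gives the definitions and the lemma on trees of height two. Section 3 proves the theorem and then comments on the companion problem. Section 4 concludes.

## 2 Preliminaries

### 2.1 Term Trees and Substitutions

We use the model of [5]. All trees are rooted, and the children of every vertex are linearly ordered. The *height* of a tree is the largest number of edges on a path from the root to a leaf.

**Definition 1.** A **term tree** $\pi=(V,E,H)$ is a tree on the vertex set $V$ whose links are divided into a set $E$ of labeled *edges* and a set $H$ of *variables* with distinct names. The variable joining a parent $v$ to a child $w$ is written $[v,w]$. The **shape** of $\pi$ is the tree obtained by forgetting all labels and the distinction between edges and variables.

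Let $g$ be a term tree with a chosen leaf other than its root. To *substitute* $g$ for $[v,w]$, delete the variable, identify the root of $g$ with $v$, and identify the chosen leaf with $w$. The children of the root of $g$, in their own order, take the place of $w$ in the list of children of $v$. A *substitution* $\theta$ makes such replacements for several variables at once, and its result is written $\pi\theta$.

### 2.2 Tag Tree Patterns and Frequency

**Definition 2.** The edges of a *data tree* are labeled with tags and keywords. A **tag tree pattern**, or simply a *pattern*, is a term tree whose edges are labeled with tags, keywords or the wildcard "?". A pattern $\pi$ **matches** a data tree $T$ if there is a substitution $\theta$ such that $\pi\theta$ has no variable, has the same shape as $T$, and has on each edge a label that matches the corresponding label of $T$.

Here a tag matches the tags regarded as equal to it, a keyword matches the keywords containing it as a substring, and "?" matches every label. We shall use only the fact that each label matches itself.

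**Data Mining Setting.** Let $\mathcal D$ be a finite nonempty set of data trees, and let $0\le\sigma\le1$. A pattern is **$\sigma$-frequent** w.r.t. $\mathcal D$ if it matches at least $\sigma|\mathcal D|$ members of $\mathcal D$. As part of an input, $\sigma$ is given as a rational number.

### 2.3 Trees of Height Two

For nonnegative integers $a_1,\ldots,a_r$, let $\langle a_1,\ldots,a_r\rangle$ be the tree whose root has $r$ children, the $p$th of which has $a_p$ children, all of them leaves. The $p$th child of the root together with its children is the $p$th *branch*. This tree has
$$1+\sum_{p=1}^{r}(a_p+1)$$
vertices, and every tree of height at most two has this form. When it is used as a data tree, all its edges carry one fixed label.

**Definition 3.** We write $\langle a_1,\ldots,a_r\rangle\preceq\langle b_1,\ldots,b_s\rangle$ if there is a strictly increasing map $f:\{1,\ldots,r\}\to\{1,\ldots,s\}$ such that $a_p\le b_{f(p)}$ for all $p$.

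**Lemma 1.** *Let $T=\langle b_1,\ldots,b_s\rangle$.*

1. *Every pattern that matches $T$ has a shape $\langle a_1,\ldots,a_r\rangle\preceq T$.*
2. *If $\langle a_1,\ldots,a_r\rangle\preceq T$ and $r,a_1,\ldots,a_r\ge1$, then the pattern of this shape in which every link is a variable matches $T$.*

*Proof.* (1) Let $\pi$ match $T$ by $\theta$, and identify the vertices of $\pi\theta$ with those of $T$. The substitution keeps the root and turns each link of $\pi$ into a downward path with at least one edge. The paths from a vertex to its children in $\pi$ begin with distinct edges, in the order of those children. In particular, neither the depth of a vertex nor its number of children decreases.

Hence $\pi$ has height at most two. Let its shape be $\langle a_1,\ldots,a_r\rangle$. The $p$th child of its root lies in some branch $f(p)$ of $T$, and $f$ is strictly increasing. No vertex of that branch has more than $b_{f(p)}$ children, so $a_p\le b_{f(p)}$.

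(2) Let $\pi$ be this pattern, and let $f$ be as in Definition 3. Identify $\pi$ with the subtree of $T$ formed by the root, its children in positions $f(1),\ldots,f(r)$, and the first $a_p$ leaves of each branch $f(p)$.

For each internal vertex $v$ of $\pi$, cut the list of its children in $T$ into intervals, each containing exactly one child of $v$ in $\pi$. Let $I$ be the interval containing such a child $w$. Substitute for $[v,w]$ the subtree of $T$ formed by $v$, the vertices in $I$, and the descendants of the vertices in $I\setminus\{w\}$, with $w$ as the chosen leaf. Every leaf of $\pi$ is a leaf of $T$, so each edge of $T$ lies in exactly one of these subtrees. The order of children is preserved, and therefore the result is $T$. □

## 3 Hardness of Finding a Largest Frequent Tag Tree Pattern

We consider the following problem from [5].

**Frequent Tag Tree Pattern of Maximum Tree-size**
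**Instance:** A set $\mathcal D$ of data trees, a threshold $0\le\sigma\le1$, and an integer $K\ge1$.
**Question:** Does some $\sigma$-frequent pattern w.r.t. $\mathcal D$ have at least $K$ vertices?

**Theorem 1.** Frequent Tag Tree Pattern of Maximum Tree-size *is NP-complete. It remains so when $\sigma=1$, all trees in $\mathcal D$ have height two, and all their edges have the same label.*

*Proof.* We first check membership in NP. If $\sigma=0$, the answer is always yes, so let $\sigma>0$. Turning every edge of a pattern into a variable keeps its size and all its matches. After this change, the substituted trees can be given the labels of the matched tree. A certificate therefore consists of a pattern $\pi$ with no edge and at least $K$ vertices, together with substitutions that turn $\pi$ into at least $\sigma|\mathcal D|$ distinct members of $\mathcal D$. Neither $\pi$ nor any substituted tree is larger than the largest input tree. So the certificate has polynomial size, and it is checked by carrying out the substitutions.

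For hardness we use Vertex Cover, which is NP-complete [2]. An instance is a simple graph $G$ on $\{1,\ldots,n\}$ and an integer $k$, and the question is whether some set of at most $k$ vertices meets every edge. We may assume $n\ge2$ and $0\le k\le n$. Let $\mathcal D$ consist of the following trees:

- $T_0=\langle n,\ldots,n\rangle$, with $n$ entries;
- for each edge $\{i,j\}$ of $G$ with $i<j$, the tree $T_{ij}$ with $n+1$ entries, where entries $i$ and $j+1$ equal $n-1$ and all others equal $n$.

Put $\sigma=1$ and $K=n^2+n+1-k$. Each tree has height two and $O(n^2)$ vertices, so the construction takes polynomial time.

*Claim 1. If $G$ has a vertex cover $C$ with $|C|\le k$, then some pattern with at least $K$ vertices matches every tree in $\mathcal D$.*

Let $A=\langle a_1,\ldots,a_n\rangle$, where $a_p=n-1$ for $p\in C$ and $a_p=n$ otherwise. Then $A$ has $n^2+n+1-|C|\ge K$ vertices, and $A\preceq T_0$. Consider a tree $T_{ij}$. Deleting entry $j+1$ leaves a list of length $n$ whose only entry below $n$ is in position $i$. Deleting entry $i$ instead leaves one whose only entry below $n$ is in position $j$. Since $i\in C$ or $j\in C$, one of these deletions shows that $A\preceq T_{ij}$. By Lemma 1(2), the pattern of shape $A$ in which every link is a variable matches every tree in $\mathcal D$.

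*Claim 2. If a pattern $\pi$ with at least $K$ vertices matches every tree in $\mathcal D$, then $G$ has a vertex cover of size at most $k$.*

By Lemma 1(1) applied to $T_0$, the shape of $\pi$ is $\langle a_1,\ldots,a_r\rangle$ with $r\le n$ and all $a_p\le n$. If $r<n$, then $\pi$ has at most $1+(n-1)(n+1)=n^2<K$ vertices. Hence $r=n$. Put $C=\{p\mid a_p<n\}$. Then $\pi$ has at most $n^2+n+1-|C|$ vertices, so $|C|\le k$.

Let $\{i,j\}$ be an edge with $i<j$. Lemma 1(1) applied to $T_{ij}$ gives a map $f:\{1,\ldots,n\}\to\{1,\ldots,n+1\}$ as in Definition 3. Since $f$ is strictly increasing, $f(p)\in\{p,p+1\}$ for all $p$. If $f(i)=i$, then $a_i\le n-1$. Otherwise $f(i)=i+1$, which forces $f(j)=j+1$, and then $a_j\le n-1$. In either case $C$ meets $\{i,j\}$.

The two claims show that the reduction is correct. □

*Example 1.* Let $G$ have the edges $\{1,2\}$ and $\{2,3\}$, with $n=3$ and $k=1$. Then $K=12$ and
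$$T_0=\langle3,3,3\rangle,\qquad T_{12}=\langle2,3,2,3\rangle,\qquad T_{23}=\langle3,2,3,2\rangle.$$
The cover $\{2\}$ gives the shape $\langle3,2,3\rangle$, which has 12 vertices. It is obtained from $T_{12}$ by deleting the first branch, and from $T_{23}$ by deleting the last.

The reduction in [5] is also invoked there for a second problem.

**Frequent Tag Tree Pattern of Minimum Variable-size**
**Instance:** A set $\mathcal D$ of data trees, a threshold $0\le\sigma\le1$, and an integer $K\ge1$.
**Question:** Does some $\sigma$-frequent pattern w.r.t. $\mathcal D$ have at most $K$ variables?

**Proposition 1.** *With this definition,* Frequent Tag Tree Pattern of Minimum Variable-size *is solvable in polynomial time.*

*Proof.* Let $\pi_0$ be the pattern with one vertex, and let $\pi_1$ consist of two vertices joined by a variable. Then $\pi_0$ matches only the one-vertex tree. The pattern $\pi_1$ matches every other tree, since that tree can be substituted for its variable. A pattern other than $\pi_0$ matches only trees with at least two vertices, so it is no more frequent than $\pi_1$. Since $K\ge1$, the answer is yes exactly when $\pi_0$ or $\pi_1$ is $\sigma$-frequent, and this is decided by counting. □

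Thus, unless P = NP, the NP-completeness asserted in [5, Theorem 2] needs a further condition on the pattern. Maximality is a natural candidate, but we make no claim about that variant.

## 4 Conclusions

We have proved that Frequent Tag Tree Pattern of Maximum Tree-size is NP-complete, already for threshold one and for trees of height two with a single edge label. On these trees, the matches needed in the proof reduce to comparisons of integer lists. The size bound forces a pattern to keep one branch for each vertex of the graph, and the tree for an edge forces the branch of one of its endpoints to lose a leaf.
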